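\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prb}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\T}{^{\intercal}}
\newcommand{\R}{\mathbb{R}}

\title{Solvability of Off-Policy Linear Quadratic Learning:\\
A Change-of-Cost Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the solvability theorem of Abu-Khalaf, Karaman and
Rus for off-policy learning in continuous-time linear systems. A stabilizing
linear policy is evaluated along the trajectories of an arbitrary fixed linear
feedback, over all initial states and all window lengths. The theorem says that
the learning equation containing the input matrix has exactly one solution,
whereas its model-free counterpart has more than one. The proof has two steps.
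First, the chain rule removes the behavior policy from the former equation.
Second, one substitution turns the latter equation into the former, with a
state cost that depends on a free matrix. Nonuniqueness thus follows from the
first part, with no eigenvalue cases and no coupled Sylvester equations. The
same argument gives uniqueness among all continuously differentiable functions
vanishing at the origin, and lists every model-free solution with a quadratic
value function and a linear policy.
\end{abstract}

\section{Introduction}

We consider what can be learned about one feedback policy by watching a linear
plant run under another. The question arises in shared control, where an
autonomy system learns from a human operator and should not disturb the operator
with continuous probing noise.

In \cite{Kleinman}, the linear quadratic regulator is computed by policy
iterations on a known model. In \cite{Vrabie}, each policy is evaluated from the
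measured response, and only the input matrix $B$ has to be known. In
\cite{Jiang}, an off-policy equation dispenses with $B$ as well by treating the
improved policy as a second unknown. Its solution is unique under a rank
condition on the data.

In \cite[Theorem~1]{AKR}, the data are generated by a linear feedback alone.
The off-policy equation that contains $B$ is shown to determine the cost-to-go,
and the one without $B$ is shown to have several solutions. The two equations
are analyzed separately, and most of the work goes into constructing a second
solution of the latter.

In this paper, we prove that theorem by analyzing one equation only. The
equation with $B$ is uniquely solvable for every symmetric state weight, definite
or not. The equation without $B$ contains a whole family of such equations, and
each member contributes a different solution pair. The proof uses only calculus
and the exponential decay of a stable linear system.

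In Section~\ref{sec:problem}, we formulate the two equations. In
Section~\ref{sec:previous}, we review the earlier arguments and say what we
borrow from them. Section~\ref{sec:proof} contains the theorem and its proof.
Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion}
concludes.

\subsection{Notation}
All matrices are real, and $\mathbf I$ is the identity. The gradient $\nabla V$
is a column vector. A square matrix is Hurwitz if all its eigenvalues have
negative real part. A quadratic form $x\T Px$ is always written with $P$
symmetric, so that the form determines $P$.

\section{Problem Formulation}\label{sec:problem}

The plant is $\dot x=Ax+Bu$, with $x\in\R^n$, $u\in\R^m$ and $m,n\ge1$. The
running cost is $x\T Qx+u\T Ru$, where $Q$ and $R$ are symmetric and $R$ is
invertible. This includes the usual case $Q\succeq0$, $R\succ0$.

The \emph{target policy}, which is to be evaluated, is $u_i=K_ix$. The
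\emph{behavior policy}, which drives the plant, is $u=Fx$. Put
\begin{gather*}
A_i=A+BK_i,\qquad A_F=A+BF,\qquad L_i=F-K_i,\\
Q_i=Q+K_i\T RK_i,\qquad \Delta=u-u_i=L_ix .
\end{gather*}
By time invariance, each observation window may be taken to be $[0,\tau]$, with
$x(t)=e^{A_Ft}x(0)$. The equation that uses $B$ is
\begin{multline}\label{eq:withB}
\hat V(x(\tau))-\hat V(x(0))-\int_0^\tau \Delta\T B\T\nabla\hat V(x)\,dt\\
=-\int_0^\tau x\T Q_ix\,dt ,
\end{multline}
and the model-free equation is
\begin{multline}\label{eq:noB}
\hat V(x(\tau))-\hat V(x(0))+2\int_0^\tau \Delta\T R\,\hat u(x)\,dt\\
=-\int_0^\tau x\T Q_ix\,dt .
\end{multline}

\begin{defn}\label{def:solution}
Let $\hat V:\R^n\to\R$ be continuously differentiable with $\hat V(0)=0$, and
let $\hat u:\R^n\to\R^m$ be continuous with $\hat u(0)=0$. We call $\hat V$ a
\emph{solution} of \eqref{eq:withB}, or $\{\hat V,\hat u\}$ a \emph{solution} of
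\eqref{eq:noB}, if the equation holds for all $x(0)\in\R^n$ and all $\tau>0$.
\end{defn}

These are the quantifiers used in \cite{AKR}, whose proof lets the initial state
vary and differentiates at $\tau=0$. A single window length is discussed in
Corollary~\ref{cor:window} and Section~\ref{sec:resonant}.

\begin{prb}
Given that $A_i$ is Hurwitz, decide for every $F$ whether \eqref{eq:withB} and
\eqref{eq:noB} have solutions, and whether these are unique.
\end{prb}

\section{Policy Evaluation: Previous Arguments}\label{sec:previous}

\subsection{Model-Based Evaluation}

We recall a classical fact together with its proof. For Hurwitz $A_i$ and
$X\in\R^{n\times n}$, let
\[
\Pi(X)=\int_0^\infty e^{A_i\T s}Xe^{A_is}\,ds,\qquad P_i=\Pi(Q_i).
\]
Integrating the derivative of $e^{A_i\T s}Xe^{A_is}$ over $[0,\infty)$ gives
\[
A_i\T\Pi(X)+\Pi(X)A_i=-X=\Pi(A_i\T X+XA_i).
\]
The first equality, with $X=Q_i$, shows that $P_i$ solves
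\begin{equation}\label{eq:lyap}
A_i\T P+PA_i+Q_i=0 .
\end{equation}
The second, with $X=P$, shows that there is no other solution. The cost-to-go of
$u_i$ is $x\T P_ix$, and the policy update of \cite{Kleinman} is
$K_{i+1}=-R^{-1}B\T P_i$.

\subsection{Response-Based Evaluation}

The following remarks locate the ingredients of our proof. None of the results
they cite is assumed in it.

\begin{rem}
In \cite{AKR}, uniqueness for \eqref{eq:withB} is proved for quadratic $\hat V$
by differentiating an identity between matrix exponentials. Earlier,
\cite[Theorem~1]{Luo} treated continuously differentiable $\hat V$ by shrinking
the window and then setting the input equal to the target policy. That argument
assumes the equation for all inputs. We follow it, observing that one fixed $F$
suffices because $F$ cancels.
\end{rem}

\begin{rem}\label{rem:old}
For \eqref{eq:noB}, the proof in \cite{AKR} first obtains one solution by
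substituting the policy update. To find another, it derives a matrix equation,
proves it equivalent to \eqref{eq:noB} for quadratic $\hat V$ and linear
$\hat u$, and splits it into coupled Sylvester and Sylvester-transpose
equations. It then gives two constructions, according to whether $A_F$ and
$-A_F$ share an eigenvalue. For Hurwitz $A_F$, the rank formula of
\cite[Theorem~3]{Wu} with zero exploration signal also shows that the associated
finite regression is rank deficient.
\end{rem}

\begin{rem}
Our free parameter is $G=RK+B\T P$, which measures how far a pair
$\{x\T Px,Kx\}$ is from obeying the policy update. This quantity is well known.
Up to sign convention it is the residual of \cite[Definition~1]{Wu} and, to our
recollection, it already occurs in the proof of \cite[Lemma~6]{Jiang}. In those
works a rank condition forces it to vanish. Here we prescribe it and absorb it
into the cost.
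\end{rem}

\section{Policy Evaluation: A Short Solvability Analysis}\label{sec:proof}

The following is \cite[Theorem~1]{AKR}, with an explicit description of the
solutions added to Part~B.

\begin{thm}\label{thm:main}
Let $Q$ be symmetric, $R$ symmetric and invertible, and $A_i$ Hurwitz. For every
$F\in\R^{m\times n}$, the following hold in the sense of
Definition~\ref{def:solution}.
\begin{enumerate}
\item[A.] Equation \eqref{eq:withB} has exactly one solution. It is
$\hat V(x)=x\T P_ix$, where $P_i=\Pi(Q_i)$ is the unique solution of
\eqref{eq:lyap}.
\item[B.] Equation \eqref{eq:noB} has infinitely many solutions. Those with
quadratic $\hat V$ and linear $\hat u$ are exactly the pairs
$\{x\T P_Gx,K_Gx\}$, $G\in\R^{m\times n}$, where
\begin{equation}\label{eq:family}
\begin{aligned}
P_G&=\Pi(Q_i+L_i\T G+G\T L_i),\\
K_G&=R^{-1}(G-B\T P_G).
\end{aligned}
\end{equation}
Distinct $G$ give distinct pairs, and $G=0$ gives $\{x\T P_ix,K_{i+1}x\}$.
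\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part A.} Along a behavior trajectory, $\dot x-B\Delta=A_ix$. By the chain
rule, \eqref{eq:withB} therefore reads
\begin{equation}\label{eq:h}
\int_0^\tau h(x(t))\,dt=0,\quad
h(x):=\nabla\hat V(x)\T A_ix+x\T Q_ix .
\end{equation}
This holds for all $x(0)$ and $\tau$ if and only if $h\equiv0$, as one sees by
dividing by $\tau$ and letting $\tau\to0$. For $\hat V=x\T P_ix$ we have
$h\equiv0$ by \eqref{eq:lyap}. Conversely, if $h\equiv0$, then since
$e^{A_is}x\to0$,
\[
0=\int_0^\infty h(e^{A_is}x)\,ds=\hat V(0)-\hat V(x)+x\T P_ix ,
\]
so $\hat V(x)=x\T P_ix$.

\emph{Part B.} Fix any $G\in\R^{m\times n}$ and substitute
\begin{equation}\label{eq:sub}
\hat u(x)=R^{-1}\big(Gx-\tfrac12B\T\nabla\hat V(x)\big).
\end{equation}
Then
\[
2\Delta\T R\hat u=x\T(L_i\T G+G\T L_i)x-\Delta\T B\T\nabla\hat V ,
\]
so \eqref{eq:noB} becomes \eqref{eq:withB} with $Q$ replaced by the symmetric
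matrix $Q+L_i\T G+G\T L_i$. By Part~A, its unique solution is
$\hat V=x\T P_Gx$, and \eqref{eq:sub} gives $\hat u=K_Gx$. The pair determines
$G=RK_G+B\T P_G$, so distinct $G$ give distinct solutions. Finally, every pair
$\{x\T Px,Kx\}$ satisfies \eqref{eq:sub} with $G=RK+B\T P$, so no solution of
this form is missed.
\end{proof}

\begin{rem}
With $G=0$, substitution \eqref{eq:sub} is the existence step of \cite{AKR}.
Leaving $G$ free makes all the later steps listed in Remark~\ref{rem:old}
unnecessary. One could also shorten those steps by counting unknowns in the
matrix equation. That route still needs the existence step and the passage to
matrices, and the count gives only a lower bound on the dimension. Formula
\eqref{eq:family} shows that the solution pairs $(P,K)$ form an affine space of
dimension exactly $mn$, for every $F$. It also covers the degenerate case
$B\T P_i=0$, in which the no-common-eigenvalue construction of \cite{AKR}
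returns the first solution again.
\end{rem}

Learning algorithms usually fix the window length. The pairs in Part~B are then
still solutions, since fewer conditions are imposed. For a stabilizing behavior
policy, the rest of the theorem persists as well.

\begin{cor}\label{cor:window}
If $A_F$ is also Hurwitz, Theorem~\ref{thm:main} remains true when the equations
are imposed for all $x(0)$ and only one $\tau>0$.
\end{cor}

\begin{proof}
Applying \eqref{eq:h} to the initial state $e^{A_Fs}x$ gives
$\int_s^{s+\tau}h(e^{A_Ft}x)\,dt=0$ for all $s$. Differentiating at $s=0$ gives
$h(x)=h(e^{A_F\tau}x)$. Hence $h(x)=h(e^{kA_F\tau}x)\to h(0)=0$ as the integer
$k\to\infty$. Thus $h\equiv0$, and the remainder of the proof is unchanged.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{An Integrator}
Let $n=m=1$, $A=0$, $B=Q=R=1$ and $K_i=-1$, which is the optimal gain. Then
\eqref{eq:family} becomes
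\[
P_G=1+(F+1)G,\qquad K_G=-1-FG .
\]
This one formula covers both cases of \cite{AKR}, which here are $F=0$ and
$F\ne0$. For $F=-2$ and $G=3/4$, it gives $\hat V=x^2/4$ and $\hat u=x/2$. A
solution of \eqref{eq:noB} can therefore combine a positive definite value
function with a destabilizing policy, even when the target and behavior policies
are both stabilizing.

\subsection{A Resonant Window}\label{sec:resonant}
Let $n=m=2$, $B=Q=R=\mathbf I$, $F=0$, and
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad K_i=-\mathbf I-A ,
\]
so that $A_i=-\mathbf I$. For $\hat V=x\T P_ix+c(x_1^2-x_2^2)$ we get
$h=-2c(x_1^2-x_2^2)$. The behavior trajectories are the circles
$x(t)=r(\cos(\theta-t),\sin(\theta-t))\T$, on which
$h=-2cr^2\cos(2\theta-2t)$. Hence \eqref{eq:withB} holds with $\tau=\pi$ for
every initial state and every $c\in\R$. Part~A, as a statement about all $F$,
would thus be false for an arbitrary single window length, even among quadratic
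functions.

\section{Conclusion}\label{sec:conclusion}
Under a linear behavior policy, a linear error in the policy update enters the
model-free equation exactly as a change in the state weight does. A stabilizing
target policy has a cost-to-go for every such weight, so every such error occurs
in some solution. Knowing $B$ allows the update to be enforced, which selects
$G=0$.

\end{document}
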